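# A short proof of the $O(\gamma n^6)$ bound for breadth-first push-relabel on matroids

Claude

*Autonomous unpublished manuscript*

#### Abstract

Olariu gave a push-relabel algorithm for matroid polytope membership that works in breadth-first waves. Each wave starts at a lowest deficient element and is followed by a Carathéodory reduction. He bounded the running time by $O(\gamma n^6)$, where $n$ is the number of elements and $\gamma$ is the time needed to find an exchange. We give a simpler, self-contained proof, which yields $O(\gamma n^5+n^6)$. It uses no search trees, no circuit elimination and no lowest level rule. We also show that, if the bases are scanned in a suitable order, the $O(\gamma n^6)$ bound needs no reductions.

*Keywords:* push-relabel, matroid polytope, membership problem.

# 1 Introduction

The push-relabel method of Goldberg and Tarjan [5] replaces augmenting paths by local moves guided by integer levels. Frank and Miklós [4] applied it, with the highest level rule, to membership in a matroid polytope. That problem was first solved in strongly polynomial time by Cunningham [1]; see [11] for later and faster algorithms. Olariu [8] kept the operations of [4], scheduled them in breadth-first waves, and proved the bound $O(\gamma n^6)$ for this schedule. A sequel [9] takes up submodular flows. We have not consulted [4] or [9] directly, and our account of [4] follows [8] and [11].

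We reprove Olariu's theorem with two simplifications.

- **Counting the waves.** In [8] each wave is given a search tree. Its leaves are classified using the lowest level rule and a case analysis of pushes. We replace all this by one observation: the set of deficient elements outside the current wave can grow only when a level is raised.
- **Correctness.** The argument of [4], reproduced in [8], tracks fundamental circuits by strong circuit elimination and has two stopping cases. We use Lemma 1 below and one stopping case.

The counts of lifts, and of pushes within a wave, remain essentially those of [8]. Lemma 1 is not new. Spans of upper level sets appear in Quanrud [11], and the same argument appears in Terao [12, Lemma 10], who builds on Huang and Kobayashi [6]. The pointers in Theorem 3 are the current-arc device of [5]; see [3] for a related amortization.

Let $M$ be a matroid on a set $E$ of $n\ge1$ elements, with rank function $r$ and span operator $\operatorname{sp}$. For a basis $B$ and $s\notin B$, let $C(B,s)$ be the unique circuit in $B+s$. We use two basic facts [10]. The set $B-t+s$ is a basis for each $t\in C(B,s)-s$, and for $X\subseteq B$,

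$$s\in\operatorname{sp}(X)\iff C(B,s)-s\subseteq X. \tag{1}$$

Given *levels* $\varphi:E\to\mathbb Z_{\ge0}$ and an integer $k$, write $B_k=\{u\in B:\varphi(u)\ge k\}$.

**Lemma 1.** *Let $t\ne s$ be an element of minimum level in $C(B,s)$, and let $B'=B-t+s$. Then $\operatorname{sp}(B_k)\subseteq\operatorname{sp}(B'_k)$ for every $k$.*

*Proof.* Only $t$ can belong to $B_k\setminus B'_k$. If it does, then $k\le\varphi(t)$, so $B'_k$ contains $C(B,s)-t$, which spans $t$. ∎

# 2 Matroid polytope membership

Let $P$ be the convex hull of the characteristic vectors $\chi_I$ of the independent sets. Given $g\in\mathbb R_+^E$, we seek $y\in P$ with $y\le g$ and $y(E)$ maximum. The maximum equals $g(E)$ exactly when $g\in P$.

**Theorem 1** (Edmonds [2])**.**
$$\max\{y(E):y\in P,\ y\le g\}=\min_{S\subseteq E}\,[\,r(S)+g(E\setminus S)\,].$$

The inequality $\le$ follows from $y(S)\le r(S)$ and $y\le g$. We do not assume the reverse inequality: the algorithm finds a pair $y,S$ attaining equality.

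The algorithm stores levels $\varphi$ and a convex combination $x=\sum_B\lambda_B\chi_B$ of bases. It starts from $\varphi=0$ and one given basis. A basis $B$ is *active* if $\lambda_B>0$. An element $u$ is *deficient* ("$g$-larger" in [8]) if $x(u)<g(u)$. A triple $(B,s,t)$ is *active* if $B$ is active, $s\notin B$, the element $t$ has minimum level in $C(B,s)$, and $\varphi(t)=\varphi(s)-1$.

There are three operations.

- A *push* along an active triple moves weight $\Delta=\min\{\lambda_B,\ g(s)-x(s)\}$ from $B$ to $B-t+s$. It raises $x(s)$ and lowers $x(t)$ by $\Delta$.
- A *lift* of $s$ adds one to $\varphi(s)$.
- A *reduction* rewrites $x$ as a convex combination of at most $n$ of the active bases. For at most $2n$ active bases this takes $O(n^3)$ time by Gaussian elimination (see Remark 1).

**Algorithm 1.** Here $Q$ is a first-in first-out queue.

```
while some deficient element lies below the lowest empty level do
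    put one such element into the empty queue Q        ▷ a wave begins
    while Q is not empty do
        remove the first element s of Q                ▷ a treatment of s begins
        while s is deficient and an active triple (B,s,t) exists do
            push along (B,s,t)
            if t is deficient and not in Q then append t to Q
        if s is deficient then lift s and empty Q
    perform a reduction
```

The algorithm of [8] is the special case in which each wave begins at a lowest deficient element. Its stopping rule (no element is deficient, or all deficient elements lie above some empty level) is equivalent to the one above. The pseudocode printed in [8] omits the innermost loop. We follow the definition of a treatment in the text of [8], on which the analysis there is based.

**Lemma 2.** *When the algorithm stops, let $k$ be the lowest empty level. Then $y=\min\{x,g\}$ and $S=\{u:\varphi(u)>k\}$ attain equality in Theorem 1.*

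*Proof.* We check two invariants, both true at the start:

- **(L1)** $x(u)\le g(u)$ whenever $\varphi(u)>0$;
- **(L2)** $u\in\operatorname{sp}(B_{\varphi(u)-1})$ for every $u\in E$ and every active $B$.

Only deficient elements are lifted, and a push never raises $x(s)$ above $g(s)$, so (L1) persists. Pushes preserve (L2) by Lemma 1, and reductions activate no new basis. While (L2) holds, every active $B$ satisfies

$$\text{no triple }(B,s,t)\text{ is active}\iff s\in\operatorname{sp}(B_{\varphi(s)}). \tag{2}$$

Indeed, both sides are true if $s\in B$. Otherwise, by (1) and (L2), both say that $C(B,s)$ has no element of level $\varphi(s)-1$. So a lift of $s$ preserves (L2) for $u=s$. It does so for the other elements because no set $B_j$ shrinks.

At the end, (L2) shows that $B\cap S=B_k$ spans $S$ for each active $B$. Hence $x(S)=r(S)$. We have $y=x$ on $S$ by (L1), and $y=g$ outside $S$ by the stopping rule. Thus $y(E)=r(S)+g(E\setminus S)$. Finally, $y\in P$ because $0\le y\le x$ and subsets of independent sets are independent. ∎

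**Lemma 3.** *No element is treated twice in one wave, no level exceeds $n$, and there are at most $n(n^2+1)$ waves.*

*Proof.* An element is appended to $Q$ only during a treatment on the level just above it. As $Q$ is first-in first-out, a wave therefore works downwards one level at a time, and a treated element cannot return to $Q$. The wave begins below the lowest empty level, which is at most $n$. So only elements of level less than $n$ are lifted, and there are at most $n^2$ lifts.

Let $D$ be the set of deficient elements that are neither in $Q$ nor under treatment. An element made deficient by a push enters $Q$ at once, and a treatment without a lift leaves its element non-deficient. Hence $D$ gains elements only at a lift. Each wave begins by removing an element from $D$. So at most $n$ waves can begin without an intervening lift. ∎

We can now prove Olariu's theorem [8, Theorem 2]. Arithmetic operations have unit cost.

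**Theorem 2.** *Let $\gamma\ge1$ bound the time needed to find an active triple for a given $s$, or to report that there is none. For all choices of starting elements and triples, Algorithm 1 finds an optimal pair $y,S$ in time $O(\gamma n^5+n^6)$, and hence in time $O(\gamma n^6)$.*

*Proof.* Consider a treatment of $s$ that begins with $m$ active bases. Each push moves weight from a basis avoiding $s$ to one containing $s$, and each push but the last moves the whole weight. So the treatment makes at most $m$ pushes and leaves at most $m+1$ active bases.

A wave begins with at most $n$ active bases and has at most $n$ treatments. It therefore never has more than $2n$ active bases, and it makes at most $2n^2$ pushes. A push costs $O(\gamma+n)$ if the active bases are stored in a binary trie. Including the stopping test, at most one failed search and the reduction, a wave costs $O(\gamma n^2+n^3)$. There are $O(n^3)$ waves by Lemma 3, and the output is optimal by Lemma 2. ∎

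**Remark 1.** For completeness, here is the standard reduction, also used in [7, 8]. Suppose there are $m$ active bases, with $n<m\le2n$. Gaussian elimination finds, in time $O(n^3)$, a basis $Z$ of the space of linear dependencies among their characteristic vectors. All bases of $M$ have the same positive size, so each dependency has coordinate sum zero.

Take $z\in Z$ and subtract from $\lambda$ the largest multiple of $z$ that keeps $\lambda\ge0$. This preserves $x$ and $\sum_B\lambda_B$, and leaves $\lambda_B=0$ for some $B$ with $z_B>0$. Use $z$ to clear the $B$-coordinate of the other members of $Z$, then discard $z$ and $B$. Now $Z$ is a basis of the dependencies among the remaining vectors. After at most $2n$ such rounds, each costing $O(n^2)$, the remaining vectors are linearly independent, so there are at most $n$ of them.

This completes the proof of Olariu's theorem. If we may choose how to search for triples, the same three lemmas give the bound without any linear algebra.

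**Theorem 3.** *Let $\gamma_1\ge1$ bound the time of the search for an active triple when both $s$ and $B$ are given. With the reductions omitted, and repeated bases allowed in the convex combination, Algorithm 1 can be implemented in time $O(\gamma_1n^6)$. The weights are only added, subtracted and compared.*

*Proof.* Keep the terms of the combination in a list. A push that moves the whole weight of a term changes its basis in place, in constant time. Any other push appends a term, in time $O(n)$, and ends its treatment. The proofs of Lemmas 2 and 3 are unaffected. So there are $O(n^4)$ treatments, and hence $O(n^4)$ terms.

Each element $s$ scans the list with its own pointer. The pointer advances when the current term gives no active triple, and returns to the start when $s$ is lifted. By Lemma 1, once a term satisfies $s\in\operatorname{sp}(B_{\varphi(s)})$, it does so until $s$ is lifted. By (2), the terms already passed need no second look.

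A push at $s$ made in place also establishes this condition for its term. Thus, apart from the $O(n^4)$ tests that lead to a new term, each term is tested at most twice for each of the at most $n^2$ pairs $(s,\varphi(s))$ that are treated. This gives $O(n^6)$ tests, which dominate the running time. ∎

# 3 Conclusion

The bound of [8] rests on two properties of a wave. It treats each element at most once, and unless it ends in a lift it lowers the number of deficient elements. Neither property depends on starting at the lowest level. The first does depend on the breadth-first order, so our argument does not cover the depth-first variant mentioned in [8].
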